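# How forgetful should sellers be? A critical recall rate in a posted-price game with heterogeneous buyers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic sellers post prices from a finite menu to buyers whose distribution of valuations is unknown, and the lowest price always sells. Each seller recalls each past transaction independently, with a probability that tends to $\xi\in(0,1)$ as the transaction ages, and takes what she recalls at face value. For generic demand and independent Beta priors, with some sellers sufficiently optimistic, we find an explicit critical value of $\xi$. Below it, the expected revenue lost in $T$ periods grows at most logarithmically, and we give the exact coefficient. Above it, the expected loss grows as a power of $T$, and we give the exact exponent. If at most half of the buyers accept the best price, the critical value equals the share who do. The same boundary holds in that case for Dirichlet priors over valuations with weights of at least one, under a different optimism condition. For log-concave demand with a quadratic revenue peak, a suitable price grid, and enough optimists with Beta priors, a recall probability of $1/e$ gives a loss of order $\sqrt T$ up to logarithmic factors.

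JEL Classification Numbers: C73, D42, D83. Keywords: posted prices, random recall, incomplete learning, experimentation, regret.

## 1 Introduction

A seller who cares only about today's sale has no reason to test a price that looks unprofitable. When buyers differ, a few unlucky rejections can make the best price look that way, and it may never be tested again. Rothschild (1974) showed that this can happen even to a forward-looking monopolist. A firm that delegates pricing to a succession of sales agents therefore needs some way to keep them experimenting.

Cotton (2005) proposed that the firm limit what its agents know about past sales. In one version of his model, each seller observes each earlier transaction with an independent probability and updates as though she had seen everything. He argued that this can raise long-run revenue and can stand in for contests and quotas. His buyers share a single valuation, and he left heterogeneous buyers as an open question. His analysis also does not say how much should be forgotten, or how forgetting compares with deliberate experimentation.

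This paper answers these questions for risk-neutral sellers who update in Cotton's way. The lowest price on the menu always sells. The probability of recalling a transaction may depend on its age, and converges to a *retention rate* $\xi\in(0,1)$. In the main model, sellers have independent Beta priors on the acceptance probabilities, demand is generic, and the pool of sellers includes optimists. Optimism alone is insufficient, since with complete recall the expected loss grows linearly with time.

Our main result, Proposition 7, determines the loss for every retention rate. There is a critical rate $\xi^*$, which depends on demand but on neither the priors nor the share of optimists. Below $\xi^*$ the expected loss is $(\kappa+o(1))\log T$. Above $\xi^*$ it is $T^{1-\theta+o(1)}$ with $\theta<1$. The numbers $\xi^*$, $\kappa$ and $\theta$ are all explicit. If the best price is accepted with probability $q\le 1/2$, then

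$$\xi^*=q.$$

Sellers should thus recall a smaller share of the past than the share of buyers who accept the best price.

One half of this statement is easy to explain. The first $n$ offers of the best price are all rejected with probability $(1-q)^n$. It then takes about $(1-\xi)^{-n}$ periods until some seller overlooks these rejections. The expected delay explodes if $\xi>q$. The harder half is that no other run of bad luck matters when $q\le1/2$. When $q>1/2$, milder runs can matter, and they can push the critical rate down toward $1/2$.

The result yields rules that a firm can apply without knowing demand. Under the same assumptions, the largest retention rate that ensures logarithmic loss on a given menu is the smaller of $1/2$ and the ratio of the lowest price to the highest. For log-concave demand and menus that contain the monopoly price, it is $1/e$. With constant recall $1/e$, a quadratic revenue peak and a grid suited to the horizon, the loss is of order $\sqrt T$ up to logarithms. This is the rate that Kleinberg and Leighton (2003) obtain for a seller who experiments on purpose, and they show that it cannot be improved in general.

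Several papers are close to this one. Banihashem et al. (2023) show that myopic agents who see the whole history fail to learn with positive probability, even if they are moderately optimistic. Immorlica et al. (2020) obtain near-optimal learning rates by arranging agents in a multi-level disclosure network. They need no optimists, but they take the number of actions as constant and success probabilities in $[1/3,2/3]$. Here there is no network to design, and one of our bounds has square-root dependence on the number of prices. Fudenberg, Lanzani and Strack (2026) characterize the possible limits of behavior under random recall, whereas our subject is the cumulative cost of learning.

Choosing greedily on resampled data has also been studied as an algorithm. Recall probability $1/2$ corresponds to the bootstrap heuristic of Eckles and Kaptein (2014) with infinitely many replicates, and the special role of half-samples goes back to Hartigan (1969). Vaswani et al. (2018) and Kveton et al. (2019) give examples in which the ordinary bootstrap fails. The latter restore logarithmic regret by adding fictitious observations in proportion to real ones. Baudry, Kaufmann and Maillard (2020) use subsampling to equalize sample sizes in pairwise comparisons. Van Erven, Kotłowski and Warmuth (2014) study random deletion when the payoffs of all actions are observed. To our knowledge, the boundary between success and failure of independent deletion, when only the chosen action's payoff is observed, has not been found before.

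The proofs borrow three ideas. Regret is bounded through the inverse probability of an optimistic estimate, as in Agrawal and Goyal (2013a, b). Lower bounds use the change of measure of Lai and Robbins (1985). A ratio of large-deviation rates governs the tail of the loss, as it does for the index policies studied by Fan and Glynn (2021).

Section 2 sets out the model. Section 3 states and explains the results, including a version for sellers who understand that demand slopes down. Section 4 concludes, and Section 5 contains the proofs.

## 2 Model

The menu consists of prices $0<p_0<p_1<\dots<p_K\le1$. In each period $t=1,2,\dots$ a seller announces a price $p_{i_t}$ to a new buyer, who accepts if his valuation is at least that price. Valuations are independent and identically distributed. Price $p_i$ is accepted with probability $q_i$ and earns $r_i=p_iq_i$ in expectation. As in Cotton's model, everyone knows that the *floor price* $p_0$ is always accepted, so $q_0=1$. The other $q_i$ are fixed and unknown.

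Each period's seller is drawn independently from a finite pool of types, all of which have positive probability. A type has independent $\mathrm{Beta}(a_i,b_i)$ priors on $q_1,\dots,q_K$. Let $M$ bound all the prior weights $a_i+b_i$. Section 3.4 considers priors over the distribution of valuations instead.

The seller in period $t$ recalls the price and outcome of period $t-d$ with probability $\rho_d$. Recall is independent across transactions and across sellers, and is independent of types and past play. Except where complete recall is specified,

$$\rho_d\in(0,1),\qquad \rho_d\to\xi\in(0,1).$$

Suppose she recalls $n_i(t)$ offers at $p_i$, of which $s_i(t)$ were accepted. She draws no inference from which prices her predecessors chose. Her estimate of $q_i$ is the posterior mean

$$m_i(t)=\frac{a_i+s_i(t)}{a_i+b_i+n_i(t)},\qquad m_0(t)=1. \tag{1}$$

She announces a price that maximizes $p_im_i(t)$, with ties broken by a fixed rule.

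Let $*$ index the price with the highest true revenue, and let $\circ$ index the runner-up. The *loss* over $T$ periods is

$$L_T=\sum_{t=1}^T (r_*-r_{i_t}).$$

Thus $EL_T$ is the expected shortfall relative to a firm that knows demand. Sections 3.2 to 3.5 use the following assumptions where indicated.

**Assumption 1** *Demand is generic: $1>q_1>\dots>q_K>0$, the revenues $r_0,\dots,r_K$ are distinct, and no price equals $r_*$. The floor is not the best price.*

**Assumption 2** *The pool contains optimists. For each $i\ge1$, some type has a prior mean $a_i/(a_i+b_i)$ above $q_i$. If $p_i>r_*$, some type has a prior mean above $r_*/p_i$.*

A single type whose prior means are close enough to one satisfies Assumption 2, however rare that type is.

## 3 Analysis

We first define the critical rate. We then compare complete recall with random recall, and finally consider the firm's choice of memory.

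### 3.1 The Critical Retention Rate

Two kinds of chance act on a price. Buyers may give it an unrepresentative record, and a seller may recall an unrepresentative part of that record. The first is measured by

$$\mathrm{kl}(y,q)=y\log\frac yq+(1-y)\log\frac{1-y}{1-q}.$$

The second is measured by the following function.

**Definition 3** *For $y\in[0,1]$ and $x\in(0,1)$, the **recall exponent** is*

$$I(y,x)=\sup_{\lambda\ge0}\Big\{-y\log\big(1-\xi+\xi e^{\lambda(1-x)}\big)-(1-y)\log\big(1-\xi+\xi e^{-\lambda x}\big)\Big\}. \tag{2}$$

If a share $y$ of $n$ past offers were accepted, the recalled share is at least $x$ with probability roughly $e^{-nI(y,x)}$.

**Definition 4** *For $0<x\le q<1$, the **critical retention rate** is*

$$\xi^*(q,x)=\inf_{\lambda>0}\left\{\frac{q}{1-e^{-\lambda x}}-\frac{1-q}{e^{\lambda(1-x)}-1}\right\}. \tag{3}$$

*For $x<q$, the **trap exponent** is*

$$\theta(q,x)=\inf_{0\le y<x}\frac{\mathrm{kl}(y,q)}{I(y,x)}. \tag{4}$$

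**Proposition 5** *Let $0<x\le q<1$.*

*(a) $I(y,x)\le \mathrm{kl}(y,q)$ for all $y\in[0,1]$ if and only if $\xi\le\xi^*(q,x)$.*

*(b) If $x\le1/2$, then $\xi^*(q,x)=q$. If $x>1/2$, then $1/2+(q-x)\le\xi^*(q,x)<q$, and $\xi^*(q,x)\to1/2$ as $q\downarrow x$.*

*(c) For $y<x$, $I(y,x)$ is strictly increasing in $\xi$. For $x<q$, $\theta(q,x)$ is positive, continuous in $x$, strictly decreasing in $\xi$, and equal to one at $\xi=\xi^*(q,x)$.*

In particular, $\xi^*(q,x)\ge\min\{q,1/2\}$.

### 3.2 Complete Recall of Past Sales

The benchmark is the familiar failure of myopic learning.

**Proposition 6** *Under Assumption 1, if every transaction is recalled, then $\liminf_T EL_T/T>0$.*

A long enough initial run of rejections discourages even the most optimistic type. The best price is then abandoned, and no later evidence corrects the mistake.

### 3.3 Random Recall of Past Sales

Call a suboptimal price a *contender* if $p_i>r_*$. These are the prices that would beat $r_*$ if enough buyers accepted them. Define

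$$\kappa(\xi)=\sum_{i\text{ a contender}}\frac{r_*-r_i}{I(q_i,\;r_*/p_i)}.$$

Let $x_*=r_\circ/p_*$ be the acceptance rate at which the best price would tie with the runner-up. Write $\xi^*=\xi^*(q_*,x_*)$ and $\theta=\theta(q_*,x_*)$.

**Proposition 7** *Let Assumptions 1 and 2 hold.*

*(a) For every $\xi\in(0,1)$, $L_T/\log T\to\kappa(\xi)$ in probability.*

*(b) If $\xi<\xi^*$, then $EL_T/\log T\to\kappa(\xi)$.*

*(c) If $\xi\ge\xi^*$, then $EL_T=T^{\,1-\theta+o(1)}$. The exponent $1-\theta$ is zero at $\xi^*$ and positive above it.*

*If $x_*\le1/2$, and in particular if $q_*\le1/2$, then $\xi^*=q_*$.*

Part (a) describes a typical history. A contender is tried whenever the recalled part of its record makes it look better than $r_*$. Each trial lengthens the record and makes the next such lapse less likely by a constant factor, so the number of trials grows logarithmically.

Parts (b) and (c) concern the rare histories in which the best price falls out of use. Its first $n$ offers have acceptance share $y<x_*$ with probability about $e^{-n\,\mathrm{kl}(y,q_*)}$. Sellers then avoid it for about $e^{nI(y,x_*)}$ periods. The most likely way to lose the best price for $T$ periods therefore has probability about $T^{-\theta}$. Such histories are negligible when $\theta>1$, and they dominate the expectation when $\theta<1$.

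For example, let the floor be $0.1$, and let the only other price be $1$, accepted by a fifth of the buyers. Then $\xi^*=0.2$. Taking $y=0$ in (4) shows that the expected loss eventually exceeds $T^{0.67}$ when $\xi=0.5$, and $T^{0.9}$ when $\xi=0.9$.

Some optimism is indispensable, because forgetting rejections can at most return a seller to her prior.

**Proposition 8** *Let Assumption 1 hold. Suppose the runner-up is the floor, or that some type has a prior mean above $q_\circ$ at $p_\circ$. If every type initially expects $p_*$ to earn less than $r_\circ$, then $\liminf_T EL_T/T>0$ for every $\xi\in(0,1)$.*

### 3.4 Sellers Who Know That Demand Slopes Down

With independent priors, a rejection at one price says nothing about other prices. We now let sellers hold priors over the distribution of valuations.

Put $q_{K+1}=0$, and let $g_i=q_i-q_{i+1}$ be the share of buyers whose highest acceptable price is $p_i$. A *Dirichlet type* has prior $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_K)$ on $(g_0,\dots,g_K)$, where $1\le\alpha_i\le M$. Her estimate $m_i(t)$ is the posterior mean of $q_i$ given the outcomes she recalls at all prices.

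**Proposition 9** *Let Assumption 1 hold, and let all types be Dirichlet.*

*(a) Suppose some type satisfies $\alpha_*/(\alpha_0+\dots+\alpha_*)>r_\circ/r_*$. If $\xi<\min\{q_*,1/2\}$, then $EL_T=O(\log T)$.*

*(b) If $\xi>q_*$, then for every pool*

$$EL_T\ge T^{\,1-\frac{\log(1-q_*)}{\log(1-\xi)}-o(1)}.$$

*With complete recall, $\liminf_T EL_T/T>0$.*

The condition in (a) asks for one type who initially believes that most buyers unwilling to pay a higher menu price would still pay $p_*$. Given such a type, the boundary is again $q_*$ whenever $q_*\le1/2$.

Bad luck at a lower price can now discredit the best price as well. Lower prices are accepted more often, however, so a retention rate that overcomes bad luck at $p_*$ also overcomes it there.

### 3.5 The Firm's Choice of Memory

Return to Beta priors, and suppose that a firm chooses the recall probabilities of its agents. If there is a contender, $\kappa(\xi)$ is strictly decreasing by Proposition 5(c). A patient firm therefore gains from raising $\xi$ toward $\xi^*$, and loses heavily from going beyond it.

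The firm does not know $\xi^*$. Call $\xi$ *safe* for a family of markets if $EL_T=O(\log T)$ in every market of the family, and for every pool, satisfying Assumptions 1 and 2.

**Proposition 10** *(a) Fix the menu. The rate $\xi$ is safe for all demand curves if and only if $\xi\le\min\{1/2,\;p_0/p_K\}$.*

*(b) Consider all markets, with any floor, in which $q(p)=\Pr(\text{valuation}\ge p)$ is log-concave and the menu contains a maximizer of $pq(p)$. The rate $\xi$ is safe for this family if and only if $\xi\le1/e$.*

Part (b) uses the known fact that, under log-concave demand, the monopoly price sells with probability at least $1/e$ (see Hartline, Mirrokni and Sundararajan 2008).

### 3.6 Long Price Menus

The results so far hold the market fixed as $T$ grows. The next two are uniform over markets. They concern Beta priors and a constant recall probability $\rho_d=\xi$, and they do not use Assumptions 1 and 2.

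**Proposition 11** *Let $\xi\le1/2$ and $T\ge\max\{K,3\}$. Let $p_k$ be any price with $q_k\ge\xi$. If $k\ge1$, suppose that sellers whose prior mean at $p_k$ is at least $q_k$ have total probability at least $\pi>0$. Then*

$$E\sum_{t=1}^T(r_k-r_{i_t})\le C\sqrt{KT}\,(\log T)^{7/2},$$

*where $C$ depends only on $\xi$, $M$ and $\pi$.*

If $\xi\le\min\{1/2,p_0/p_K\}$, the best price satisfies $q_*\ge\xi$ for every demand curve.

**Proposition 12** *Let valuations lie in $[p_0,1]$ with $q(\cdot)$ log-concave, and let $p^m$ maximize $r(p)=pq(p)$. Suppose that, for some $c_1,c_2>0$,*

$$c_1(p-p^m)^2\le r(p^m)-r(p)\le c_2(p-p^m)^2\quad\text{on }[p_0,1].$$

*Let the menu be the uniform grid on $[p_0,1]$ with $K=\lceil T^{1/4}\rceil$, where $T\ge3$. At each grid price above the floor, let sellers whose prior mean is at least the true acceptance probability have total probability at least $\pi>0$. If $\xi\le1/e$, then*

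$$E\sum_{t=1}^T\big(r(p^m)-r_{i_t}\big)\le C\sqrt T\,(\log T)^7,$$

*where $C$ depends only on $\xi,M,\pi,p_0,c_1$ and $c_2$.*

## 4 Concluding Remarks

When the pool contains optimists, random forgetting lets myopic sellers learn an unknown demand curve at logarithmic cost, with no payments and no instructions about what to charge. The amount forgotten is decisive. A typical history looks satisfactory at every retention rate in $(0,1)$, but the expected loss is polynomial once that rate passes the critical value.

Three questions remain open. At the critical rate we show only that the expected loss is $T^{o(1)}$. For Dirichlet priors with $q_*>1/2$, our bounds do not cover rates between $1/2$ and $q_*$. Finally, all the results concern sellers who take recalled outcomes at face value. They do not address sellers who infer forgotten outcomes from the prices that others chose.

## 5 Proofs

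For each price $p_i$, draw in advance an independent *list* of Bernoulli($q_i$) answers, and give the $n$th answer to the $n$th offer of that price. This does not change the law of the process. It also defines the process for every $q\in[0,1]^K$, decreasing or not. Let $y_{i,n}$ be the share of acceptances among the first $n$ answers. Let $N_i(t)$ be the number of offers of $p_i$ before period $t$. The letters $c$ and $C$ denote positive constants that may change between uses.

A set of recalled offers at one price *supports* $x$ if its number of acceptances is at least $x$ times its size. The empty set supports every $x$. By (1), a Beta type with prior mean at least $x$ has $m_i(t)\ge x$ whenever her recalled offers at $p_i$ support $x$.

Let $\phi(n)$ be the supremum, over sets of $n$ distinct ages $d$, of

$$\sum_d\left(\Big|\log\frac{\rho_d}{\xi}\Big|+\Big|\log\frac{1-\rho_d}{1-\xi}\Big|\right).$$

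Since $\rho_d\to\xi$, we have $\phi(n)=o(n)$. For any $n$ transactions, the probability of any event concerning which of them are recalled is within a factor $e^{\pm\phi(n)}$ of its value under constant recall $\xi$.

**Proof of Proposition 5.** Write $A=1-\xi+\xi e^{\lambda(1-x)}$ and $B=1-\xi+\xi e^{-\lambda x}$. The objective in (2) is concave in $\lambda$, vanishes at $\lambda=0$, and has slope $\xi(x-y)$ there. Hence $I(y,x)>0$ exactly when $y<x$. Also $I(y,x)\le-\log(1-\xi)=I(0,x)$.

The function $I$ is jointly continuous in $(y,x)$. Near a point with $y>0$, the supremum may be restricted to a bounded interval of $\lambda$. At $y=0$, the bound just given yields upper semicontinuity, and a supremum of continuous functions is lower semicontinuous.

(a) For each $\lambda$,

$$\max_y\{-y\log A-(1-y)\log B-\mathrm{kl}(y,q)\}=\log\Big(\frac qA+\frac{1-q}B\Big).$$

So the inequality in (a) holds for all $y$ exactly when $qB+(1-q)A\le AB$ for all $\lambda>0$. Put $u=e^{\lambda(1-x)}-1$ and $v=1-e^{-\lambda x}$, so that $A=1+\xi u$ and $B=1-\xi v$. The condition becomes $\xi uv\le qu-(1-q)v$, that is, $\xi\le q/v-(1-q)/u$. The infimum of the right side is (3).

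(b) The expression in braces in (3) equals both of

$$q+\frac q{e^{\lambda x}-1}-\frac{1-q}{e^{\lambda(1-x)}-1},\qquad \frac12+\frac q2\coth\frac{\lambda x}2-\frac{1-q}2\coth\frac{\lambda(1-x)}2 .$$

It tends to $q$ as $\lambda\to\infty$. The function $z/(e^{\lambda z}-1)$ decreases in $z>0$. If $x\le1/2$, this and $q\ge x$ show that the first form is at least $q$, so $\xi^*=q$.

If $x>1/2$, the first form is below $q$ for large $\lambda$. The function $z\coth(\lambda z/2)$ increases in $z$, so the second form is at least $1/2$ when $q=x$. Its derivative in $q$ is at least one, which gives the lower bound. When $q=x$, the second form tends to $1/2$ as $\lambda\to0$. Continuity in $q$ at each fixed $\lambda$ then gives the stated limit.

(c) The objective in (2) is convex in $\xi$ and vanishes at $\xi=0$, so the same holds for $I$. Thus $I/\xi$ is nondecreasing in $\xi$, and $I$ is strictly increasing wherever it is positive. For any $z\in(x,q)$,

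$$\frac1{\theta(q,x)}=\max_{0\le y\le z}\frac{I(y,x)}{\mathrm{kl}(y,q)}.$$

This is finite, positive, and continuous in $x$. As a function of $\xi\in(0,1)$ it is strictly increasing and convex, hence continuous. By (a), it is at most one exactly when $\xi\le\xi^*$. ■

The remaining propositions rest on five lemmas.

**Lemma 13** *There is a constant $C$ such that, for $T\ge2$, $t\le T$ and $\Lambda=C\log T$, the event*

$$G_t=\Big\{|m_i(t)-q_i|\le w_i(t)\text{ for all }i\Big\},\qquad w_i(t)=\sqrt{\frac{\Lambda}{1+N_i(t)}},$$

*has probability at least $1-3KT^{-3}$. For Beta types this holds for all $q\in[0,1]^K$, and $C$ depends only on $M$ and $\underline\rho=\inf_d\rho_d$. For Dirichlet types it holds under Assumption 1, and $C$ may also depend on the market and the pool.*

**Proof.** Fix $i\ge1$ and condition on the set of periods that seller $t$ recalls, which is independent of earlier play. The outcomes at $p_i$ in those periods form an initial segment of an independent Bernoulli($q_i$) sequence. Hoeffding's inequality, with a union bound over the length of the segment, gives

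$$|s_i-q_in_i|\le\sqrt{2n_i\log T} \tag{5}$$

outside an event of probability $2T^{-3}$.

Now condition on earlier play instead. If $N_i\ge24\log T/\underline\rho$, Chernoff's bound gives $n_i\ge\underline\rho N_i/2$ outside an event of probability $T^{-3}$. For smaller $N_i$, a large $C$ makes $w_i\ge1$. It therefore suffices to show that (5), holding at all prices, implies $|m_i-q_i|\le C\sqrt{\log T/n_i}$ whenever $n_i\ge1$.

For Beta types, (1) gives $|m_i-q_i|\le(M+\sqrt{2n_i\log T})/n_i$, which is enough.

For Dirichlet types, let $\ell(q')$ be the likelihood of the recalled outcomes under $q'$ divided by their likelihood under $q$. With $\hat q_i=s_i/n_i$,

$$\log\ell(q')=\sum_i n_i\big[\mathrm{kl}(\hat q_i,q_i)-\mathrm{kl}(\hat q_i,q_i')\big]\le C\log T-\sum_i n_i(q_i'-q_i)^2 .$$

Here we used (5) and the bounds $2(y-z)^2\le\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$. Within distance $c/T$ of $q$ we have $\ell\ge c$, and this neighborhood has prior probability at least $cT^{-K}$. For a large constant $C'$, the posterior probability that $n_i(q_i'-q_i)^2>C'\log T$ is therefore at most $1/T$. Hence $|m_i-q_i|\le\sqrt{C'\log T/n_i}+1/T$. ■

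**Lemma 14** *Consider $n$ offers with acceptance share $y$, each recalled independently with probability $\xi$. Let $x\in(0,1)$ and $J=nI(y,x)$. The recalled offers support $x$ with probability at least $c(1+J)^{-3}e^{-J}$, where $c$ depends only on $\xi$.*

**Proof.** We first show that, for $0\le v\le\xi$ and $D=l\,\mathrm{kl}(v,\xi)$,

$$\Pr\{\mathrm{Bin}(l,\xi)\le lv\}\ge c(1+D)^{-3/2}e^{-D}. \tag{6}$$

If $l\xi<4$, the left side is at least $(1-\xi)^{4/\xi}$, so assume $l\xi\ge4$. Zubkov and Serov (2013) prove that, for integers $0\le k\le l\xi$,

$$\Pr\{\mathrm{Bin}(l,\xi)\le k\}\ge\Phi\big(-\sqrt{2D'}\big),\qquad D'=l\,\mathrm{kl}(k/l,\xi),$$

where $\Phi$ is the standard normal distribution function. The right side is at least $c(1+D')^{-1/2}e^{-D'}$.

Take $k=\lfloor lv\rfloor$. If $v\ge\xi/2$, then $k/l\ge\xi/4$. The slope of $\mathrm{kl}(\cdot,\xi)$ is bounded on $[\xi/4,\xi]$, so $D'\le D+C$. If $v<\xi/2$, then $D\ge cl$, and convexity gives

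$$D'-D\le l\,[\mathrm{kl}(0,\xi)-\mathrm{kl}(1/l,\xi)]\le\log l+C\le\log(1+D)+C'.$$

This proves (6). By symmetry the same bound holds for upper tails.

Next we find $u\ge\xi\ge v$ with

$$(1-x)yu\ge x(1-y)v,\qquad y\,\mathrm{kl}(u,\xi)+(1-y)\,\mathrm{kl}(v,\xi)=I(y,x).$$

If $y\ge x$, take $u=v=\xi$. If $y=0$, take $u=\xi$ and $v=0$. Otherwise (2) has a maximizer $\lambda>0$, and we take $u=\xi e^{\lambda(1-x)}/A$ and $v=\xi e^{-\lambda x}/B$. The first-order condition is then the first relation, with equality. The second follows from $\mathrm{kl}(u,\xi)=u\lambda(1-x)-\log A$ and $\mathrm{kl}(v,\xi)=-v\lambda x-\log B$.

The recalled offers support $x$ if they include at least a share $u$ of the acceptances and at most a share $v$ of the rejections. These two events are independent, and (6) applies to each. ■

**Lemma 15** *Let $0<x<q_i<1$. Let $H_i(x)$ be the infimum, over $n\ge0$ and over all assignments of distinct ages to the first $n$ answers on list $i$, of the probability that the recalled ones support $x$. Then $E[H_i(x)^{-\gamma}]<\infty$ for $0<\gamma<\theta(q_i,x)$.*

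**Proof.** Fix $z\in(x,q_i)$. Suppose $y_{i,n}\ge z$. The number of recalled acceptances minus $x$ times the number of recalled offers has mean at least $\xi n(z-x)-\phi(n)$ and variance at most $n$. By Chebyshev's inequality, support has probability at least $1/2$ for all $n$ beyond some constant $n_0$. For $n\le n_0$, recalling nothing has probability bounded away from zero. So the probability of support is at least a constant $c_0$ whenever $y_{i,n}\ge z$.

Each value $y<z$ of $y_{i,n}$ has probability at most $e^{-n\,\mathrm{kl}(y,q_i)}$. By Lemma 14, it gives support with probability at least $e^{-nI(y,x)-o(n)}$, uniformly in $y$ and in the ages. Therefore

$$E[H_i(x)^{-\gamma}]\le c_0^{-\gamma}+\sum_{n\ge1}(n+1)\max_{y\le z}e^{-n[\mathrm{kl}(y,q_i)-\gamma I(y,x)]+o(n)}.$$

The bracket is at least $(1-\gamma/\theta(q_i,x))\,\mathrm{kl}(z,q_i)>0$, so the sum converges. ■

**Lemma 16** *Suppose Lemma 13 applies, and that $\tau>r_i$ for all $i\ne j$. Let $H$ be a function of the lists with $E[H^{-\gamma}]<\infty$ for some $\gamma>0$. Suppose that in every period, given the lists and earlier play, $p_jm_j(t)\ge\tau$ has probability at least $H$. Fix $\varepsilon>0$ and call $t$ an **error period** if $|m_j(t)-q_j|>\varepsilon$. Then there are almost surely finitely many error periods, and*

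$$\Pr\{t\text{ is an error period}\}=O\big((\log t/t)^\gamma+t^{-2}\big).$$

**Proof.** Apply Lemma 13 with $T=t$. The events $G_1,\dots,G_t$ all hold outside an event of probability $3Kt^{-2}$. Assume that they hold.

Call a period $t'<t$ *hopeful* if $p_jm_j(t')\ge\tau$. If a price $p_i\ne p_j$ is announced in a hopeful period, then $w_i(t')\ge\tau-r_i$. This can happen only $O(\log t)$ times. If $t$ is an error period, then $w_j(t)>\varepsilon$, so $p_j$ too has been announced only $O(\log t)$ times. In that case there have been at most $C_1\log t$ hopeful periods.

Given the lists, the number of hopeful periods stochastically dominates $\mathrm{Bin}(t-1,H)$. If $H\ge C_2\log t/t$ with $C_2$ large, it exceeds $C_1\log t$ with probability at least $1-t^{-2}$. Thus

$$\Pr\{t\text{ is an error period and }H\ge C_2\log t/t\}\le(3K+1)t^{-2}.$$

Since $H>0$ almost surely, the Borel–Cantelli lemma gives the first claim. Markov's inequality for $H^{-\gamma}$ gives the second. ■

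**Lemma 17** *Let the types be Beta, $0<q_i<x<1$ and $\eta>0$. There is $x'<x$ such that the number of periods $t\le T$ with $i_t=i$ and $m_i(t)\ge x'$ is at most*

$$(1+\eta)\frac{\log T}{I(q_i,x)}+Y_T,\qquad\text{where }Y_T\ge0\text{ and }\sup_TEY_T<\infty.$$

**Proof.** By continuity, choose $q_i<z<x'<x$ with $(1+\eta)I(z,x')>I(q_i,x)$. Put $n_T=\lceil(1+\eta)\log T/I(q_i,x)\rceil$.

At most $n_T$ offers of $p_i$ are made while $N_i(t)<n_T$. At most one offer is made at each value $n$ of $N_i(t)$. By Hoeffding's inequality, the offers made at values with $y_{i,n}>z$ therefore have bounded expected number.

It remains to consider periods with $N_i(t)=n\ge n_T$ and $y_{i,n}\le z$. By (1), $m_i(t)\ge x'$ implies $s_i-x'n_i\ge-M$. Let $\lambda$ attain the supremum that defines $I(z,x')$. The exponential Markov inequality bounds the conditional probability of this event by

$$e^{\lambda M+\phi(n)-nI(z,x')}.$$

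This is $o(1/T)$ uniformly in $n\ge n_T$, so these periods contribute $o(1)$ in expectation. ■

**Proof of Proposition 6.** A seller who recalls $f$ rejections and no acceptance at $p_*$ has $m_*\le M/f$. She prefers the floor if $f>M/p_0$. Fix such an $f$. With probability $(1-q_*)^f$, the first $f$ answers on the list for $p_*$ are rejections. That price is then announced at most $f$ times, and every other period loses at least $r_*-r_\circ$. ■

**Proof of Proposition 7.**

*Step 1: errors at the best price.* Take $x\in(x_*,q_*)$. Let $\pi$ be the probability of a type whose prior mean at $p_*$ exceeds $q_*$. Lemma 16 applies with $j=*$, $\tau=p_*x$ and $H=\pi H_*(x)$. By Lemma 15 and the continuity of $\theta$ in $x$, any $\gamma<\theta$ is available once $x$ is close to $x_*$. So for every $\varepsilon>0$, the number of error periods is almost surely finite. Their expected number up to $T$ is bounded if $\theta>1$, and is at most $T^{1-\theta+o(1)}$ if $\theta\le1$.

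*Step 2: upper bounds.* If $p_i$ is announced outside an error period, then $p_im_i(t)\ge r_*-\varepsilon$. For small $\varepsilon$ this rules out every price below $r_*$. For a contender it implies $m_i(t)\ge x'$, where $x'$ is given by Lemma 17 with $x=r_*/p_i$. Hence, for every $\eta>0$ and a suitable $\varepsilon$,

$$L_T\le(1+\eta)\kappa(\xi)\log T+Y_T+\#\{\text{error periods up to }T\},$$

with $Y_T\ge0$ and $EY_T$ bounded. Together with Step 1 and Proposition 5(c), this gives the upper bounds in (a), (b) and (c).

*Step 3: contenders are tried often enough.* Fix a contender $i$ and $\eta\in(0,1)$. Take $x>r_*/p_i$, below the prior mean at $p_i$ of some type, as Assumption 2 permits. Call $t$ *tempting* if $m_i(t)\ge x$. In a tempting period, the revenue of the announced price is overestimated by at least $p_ix-r_*>0$. By Lemma 13, with probability tending to one there are at most $C\log T$ tempting periods up to $T$.

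Put $n_T=(1-\eta)\log T/I(q_i,x)$. Almost surely, $nI(y_{i,n},x)=nI(q_i,x)+o(n)$. By Lemma 14, given the lists and earlier play, every period with $N_i(t)\le n_T$ is tempting with probability at least $T^{-1+\eta-o(1)}$. The $o(1)$ term depends on the lists but not on $t$ or on play.

So with probability tending to one, at least $T^{\eta/2}$ periods up to $T$ are tempting or have $N_i(t)>n_T$. Comparing the two counts shows that $\Pr\{N_i(T+1)>n_T\}\to1$. Letting $\eta\downarrow0$ and $x\downarrow r_*/p_i$ gives the lower bound in (a). Since $L_T\ge0$, it also gives the lower bound in (b).

*Step 4: traps.* Fix $y\in(0,x_*)$ and $\eta>0$. Let $\Pr'$ be the law of the process when $q_*$ is replaced by $y$. Under $\Pr'$ the unique best price is $p_\circ$.

For each $\varepsilon$, there are $\Pr'$-almost surely finitely many periods with $|m_\circ(t)-q_\circ|>\varepsilon$. This is trivial if $p_\circ$ is the floor. Otherwise it follows as in Step 1, because some type has a prior mean above $q_\circ$. Outside those periods, announcing $p_*$ requires $p_*m_*(t)\ge r_\circ-\varepsilon$. Lemma 17, applied under $\Pr'$ with $x=x_*$, gives $\Pr'(F_T)\to1$, where

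$$F_T=\{N_*(T+1)\le n_T\},\qquad n_T=\Big\lceil(1+2\eta)\frac{\log T}{I(y,x_*)}\Big\rceil .$$

The event $F_T$ depends on the list for $p_*$ only through its first $n_T$ answers. By the law of large numbers under $\Pr'$, the likelihood of these answers under $q_*$, relative to that under $y$, is $e^{-n_T(\mathrm{kl}(y,q_*)+o(1))}$ with probability tending to one. Hence

$$\Pr(F_T)\ge T^{-(1+2\eta)\,\mathrm{kl}(y,q_*)/I(y,x_*)-o(1)}.$$

On $F_T$ the loss is at least $(r_*-r_\circ)(T-n_T)$. Let $\eta\downarrow0$ and optimize over $y$. By continuity, omitting $y=0$ does not change the infimum in (4). Thus $EL_T\ge T^{1-\theta-o(1)}$, which completes (c). The remaining statements follow from Proposition 5. ■

**Proof of Proposition 8.** Let $\Pr'$ be the law when $q_*$ is replaced by $0$. Under $\Pr'$, $m_*(t)$ never exceeds the seller's prior mean. So $p_*$ is announced only when $p_\circ m_\circ(t)$ falls below $r_\circ$ by a fixed amount. As in Step 4, this happens finitely often almost surely.

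Choose $n$ such that, with $\Pr'$-probability at least $1/2$, the price $p_*$ is announced at most $n$ times in total. This event depends on the list for $p_*$ only through its first $n$ answers. Its true probability is therefore at least $(1-q_*)^n/2$, and on it the loss grows linearly. ■

**Proof of Proposition 9.** (a) Let $\nu=\alpha_*/(\alpha_0+\dots+\alpha_*)$ for the type in the statement. We claim that, for $x\in(0,1)$,

$$\text{if her recalled offers at each of }p_1,\dots,p_*\text{ support }x,\text{ then }m_*\ge\nu x. \tag{7}$$

In proving (7), $q$ and $g$ denote the random quantities in her beliefs. Condition on the $g_i$ with $i>*$, and let $z$ be their sum. Outcomes at higher prices are then irrelevant. If $z\ge x$, then $q_*\ge x$, so assume $z<x$.

Under the conditional prior, $q_i=z+(1-z)U_i$ for $0\le i\le *$. Here $U_0=1$, $U_i=W_1\cdots W_i$, and the $W_i$ are independent with laws $\mathrm{Beta}(\alpha_i+\dots+\alpha_*,\ \alpha_{i-1})$. In particular $\prod_{i=1}^{*}EW_i=\nu$. Put $\tilde x=(x-z)/(1-z)$. Since the recalled offers at $p_i$ support $x$, their likelihood is nondecreasing in $U_i$ on $[0,\tilde x]$.

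Let $\sigma$ be the first index with $U_\sigma<\tilde x$. If there is none, then $U_*\ge\tilde x$. Otherwise condition also on $\sigma$ and on $W_1,\dots,W_{\sigma-1}$, and write $U_\sigma=\tilde xW'$. If $W_\sigma$ has prior $\mathrm{Beta}(a,b)$, then $W'$ has conditional prior density proportional to $w^{a-1}(1-hw)^{b-1}$ on $(0,1)$, where $h=\tilde x/U_{\sigma-1}\le1$. Since $b\ge1$, the ratio of this density to the $\mathrm{Beta}(a,b)$ density is nondecreasing. Hence $EW'\ge EW_\sigma$.

Both $U_*$ and the remaining likelihood are nondecreasing functions of the independent variables $W',W_{\sigma+1},\dots,W_*$. By Harris's inequality, such functions are nonnegatively correlated. The conditional posterior mean of $U_*$ is therefore at least its conditional prior mean, which is at least $\tilde x\nu$. In every case the conditional posterior mean of $q_*$ is at least $z+(x-z)\nu\ge\nu x$. This proves (7).

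Return to the true $q$, and choose $x<q_*$ with $\tau=p_*\nu x>r_\circ$. For $1\le i\le *$ we have $\xi<\min\{q_i,1/2\}\le\xi^*(q_i,x)$, so $\theta(q_i,x)>1$. Let $\pi$ be the probability of the type above. Recall is independent across transactions, so by (7) we may take

$$H=\pi\prod_{i=1}^{*}H_i(x)$$

in Lemma 16. The lists are independent, so Lemma 15 gives $E[H^{-\gamma}]<\infty$ for some $\gamma>1$. With $\varepsilon=(r_*-r_\circ)/2$, the expected number of error periods is then bounded.

In any other period, a suboptimal price is announced only if its revenue is overestimated by at least $\varepsilon$. By Lemma 13, the expected number of such periods up to $T$ is $O(\log T)$.

(b) Suppose a seller recalls $f\ge1$ rejections and no acceptance at $p_*$. Given all $q_i$ with $i\ne*$, her posterior density for $g=g_*$ is proportional to

$$g^{\alpha_*-1}\,(q_{*-1}-q_{*+1}-g)^{\alpha_{*-1}-1}\,(1-q_{*+1}-g)^f$$

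on $(0,q_{*-1}-q_{*+1})$. Its ratio to $g^{\alpha_*-1}e^{-fg}$ is nonincreasing on $(0,\infty)$. Comparing means with the Gamma law gives $m_*-m_{*+1}\le M/f$, where $m_{K+1}=0$.

If she announces $p_*$, then $m_*\ge p_0$. If $*<K$, we also have $m_{*+1}\le(p_*/p_{*+1})m_*$. So $m_*-m_{*+1}$ is bounded below by a positive constant, and $f$ is at most some integer $f_0$. With complete recall, linear loss now follows as in Proposition 6.

Under random recall, fix $\eta>0$ and put $n=\lceil(1+\eta)\log T/(-\log(1-\xi))\rceil$. With probability $(1-q_*)^n$, the first $n$ answers for $p_*$ are rejections. Given this, an $(n+1)$th offer requires a seller who recalls at most $f_0$ of them. In each period that has probability at most

$$e^{\phi(n)}(n+1)^{f_0}(1-\xi)^{n-f_0}=o(1/T).$$

Hence $EL_T\ge(1-o(1))(1-q_*)^n(r_*-r_\circ)(T-n)$. Let $\eta\downarrow0$. ■

**Proof of Proposition 10.** (a) Since $r_*>p_0$, we have $q_*>p_0/p_K$. By Proposition 5(b), $\xi^*$ either equals $q_*$ or exceeds $1/2$. So $\xi\le\min\{1/2,p_0/p_K\}$ implies $\xi<\xi^*$, and Proposition 7(b) applies.

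Conversely, let $q_i=p_0/p_K+(K-i+1)\varepsilon$ for $i\ge1$. For small $\varepsilon>0$, Assumption 1 holds, the best price is $p_K$, and the runner-up is the floor. Thus $x_*=p_0/p_K$. By Proposition 5(b), $\xi^*\to\min\{1/2,p_0/p_K\}$ as $\varepsilon\downarrow0$. Any larger $\xi$ gives polynomial loss for some $\varepsilon$, by Proposition 7(c).

(b) Let $p^m>p_0$ maximize $pq(p)$. The function $h=-\log q$ is convex and $h(p_0)=0$. Optimality bounds its left derivative at $p^m$ by $1/p^m$. Hence $h(p^m)\le(p^m-p_0)/p^m<1$, so

$$q(p^m)>1/e. \tag{8}$$

It follows that $\xi^*\ge\min\{q_*,1/2\}>1/e$.

Conversely, take $q(p)=e^{-2(p-p_0)}$ on $[p_0,1]$ and the menu $\{p_0,1/2\}$. The monopoly price is $1/2$, Assumption 1 holds for small $p_0$, and $\xi^*\le q_*=e^{-1+2p_0}$. This is below any given $\xi>1/e$ once $p_0$ is small. ■

**Proof of Proposition 11.** Put $D_i=\max\{r_k-r_i,0\}$. We prove that, for every $\delta\in(0,1]$,

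$$E\sum_{t\le T}D_{i_t}\le3\delta T+C(\log T)^7\sum_{i=0}^K\frac1{\max\{D_i,\delta\}}. \tag{9}$$

The proposition follows with $\delta=\sqrt{K/T}\,(\log T)^{7/2}$, and is trivial if this number exceeds one. All constants below depend only on $\xi$, $M$ and $\pi$.

*Step 1: the chance of a hopeful estimate.* Call $t$ hopeful if $m_k(t)\ge q_k$. If $k=0$, every period is hopeful, and we put $H=1$. Otherwise $\xi\le q_k<1$. Let $Z$ be the largest value of $n\,\mathrm{kl}(y_{k,n},q_k)$ over $n\le T$ with $y_{k,n}<q_k$, or zero if there is no such $n$.

Since $\xi\le\min\{q_k,1/2\}\le\xi^*(q_k,q_k)$, Proposition 5(a) gives $nI(y_{k,n},q_k)\le Z$ for all $n\le T$. By Lemma 14, given the lists and earlier play, each period up to $T$ is hopeful with probability at least

$$H=c\,\pi\,(1+Z)^{-3}e^{-Z}.$$

Garivier and Cappé (2011, Theorem 10, with sampling stopped at the first violation) show that $\Pr\{Z>z\}\le e\lceil z\log T\rceil e^{-z}$ for $z>1$. Integrating $e^z\Pr\{Z>z\}$ over $[0,\log T]$ gives $E\min\{T,e^Z\}\le C(\log T)^3$. Therefore

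$$E\min\{T,1/H\}\le C(\log T)^6. \tag{10}$$

*Step 2: charging losses to estimation error.* Use $\Lambda$, $w_i(t)$ and $G_t$ from Lemma 13, taking $\Lambda\ge1$. Define the charge

$$\chi_t=w_{i_t}(t)\,\mathbf 1\big\{w_{i_t}(t)\ge\max\{D_{i_t}/3,\ \delta\}\big\}.$$

The widths at successive offers of one price are $\sqrt{\Lambda/n}$ for $n=1,2,\dots$. Those that are at least $\beta$ sum to at most $2\Lambda/\beta$. Hence, on every history,

$$\sum_{t\le T}\chi_t\le\Psi:=6\Lambda\sum_{i=0}^K\frac1{\max\{D_i,\delta\}}.$$

Call $p_i$ *open* at $t$ if $D_i\le w_i(t)$. The price $p_k$ is always open. Let $\omega_t$ be the smallest width of an open price, and put $\bar\omega_t=\min\{1,\omega_t\}\mathbf 1\{\omega_t\ge\delta\}$. Both are determined by earlier play.

On $G_t$, the open price of smallest width has estimated revenue at least $r_k-2\omega_t$. The announced price has estimated revenue at least as high, so $D_{i_t}\le w_{i_t}(t)+2\omega_t$. If $w_{i_t}(t)\ge\omega_t$, this gives $D_{i_t}\le3\delta+3\chi_t$. Otherwise it gives $D_{i_t}\le3\delta+3\bar\omega_t$. In all cases,

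$$D_{i_t}\le3\delta+3\chi_t+3\bar\omega_t+\mathbf 1\{G_t^c\}. \tag{11}$$

If $t$ is hopeful and $G_t$ holds, the announced price is open, and so $\chi_t\ge\bar\omega_t$. Thus

$$\bar\omega_t\mathbf 1\{t\text{ hopeful}\}\le\chi_t+\mathbf 1\{G_t^c\}.$$

Take expectations given the lists and earlier play, sum over $t$, and then average over play. With $\Gamma=\sum_{t\le T}\Pr(G_t^c\mid\text{lists})$, and using $\Psi\ge1$,

$$E\Big[\sum_{t\le T}\bar\omega_t\ \Big|\ \text{lists}\Big]\le\min\Big\{T,\frac{\Psi+\Gamma}H\Big\}\le\Psi\min\{T,1/H\}+T\,\Gamma .$$

By Lemma 13, $E[T\Gamma]\le3K/T\le3$. Summing (11) and applying (10) gives (9). ■

**Proof of Proposition 12.** Let $p_k$ be the largest grid price not exceeding $p^m$. By (8), or trivially if $p^m=p_0$, we have $q_k\ge q(p^m)\ge1/e\ge\xi$. So (9) applies.

The upper quadratic bound gives $r(p^m)-r_k\le c_2K^{-2}$. For $i\ne k$, the lower bound gives

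$$D_i\ge\big[c_1(1-p_0)^2(|i-k|-1)^2-c_2\big]K^{-2}.$$

With $\delta=K^{-2}$, the sum in (9) is therefore at most $CK^2$. The total loss relative to $r(p^m)$ is at most $(c_2+3)TK^{-2}+CK^2(\log T)^7$. Since $K=\lceil T^{1/4}\rceil$, this is at most $C\sqrt T(\log T)^7$. ■
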